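\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dl}{d_{\mathrm{loc}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Rescaled B-CONCORD - Bayesian graph selection at the minimax rate, with hubs of any degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the zero pattern of a $p\times p$ precision matrix from $n\ll p$ observations is a basic task in multivariate statistics. The B-CONCORD posterior of Jalali, Khare and Michailidis is known to select the true graph when the matrix is well conditioned and the total number of edges is $o(\sqrt{n/\log p})$. We replace the total number of edges by a local count, which can stay bounded even when some degrees exceed $n$. We need no bound on the condition number and no cap on the size of competing graphs, and the diagonal can be integrated out. The local count depends on the units of the variables. We show that a randomized change of units makes it $O(\log p)$ for every graph in which each vertex has boundedly many neighbors of large degree. For Gaussian data with signal strength $\beta$, the posterior then selects the true graph once $n\beta^2\ge C\log(np)$, which is the minimax order when $\log n=O(\log p)$. For sub-Gaussian data we lose one factor of $\log p$.
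\end{abstract}

\section{Introduction}

The zeros of a precision matrix mark the pairs of variables whose partial correlation vanishes. Each column of the matrix describes the regression of one variable on the others, so the graph of non-zero entries can be learned from $p$ sparse regressions \cite{MB}. SPACE \cite{Peng} and CONCORD \cite{KOR} tie these regressions together through one symmetric parameter. Jalali, Khare and Michailidis \cite{JKM} combined the CONCORD generalized likelihood with a spike-and-slab prior. Their procedure, B-CONCORD, has a Gibbs sampler that inverts no matrices. Related posteriors have been developed for multiple graphs \cite{JKM19}, multivariate regression \cite{SKM} and sign-constrained matrices \cite{Raha}.

The main theorem of \cite{JKM} says that the posterior probability of the true graph tends to one. For a graph with $d$ edges it requires $d^2\log p=o(n)$, and squared non-zero entries much larger than $(d\log p+\log n)/n$. It also assumes bounded eigenvalues, accurate estimates of the diagonal, and a prior that excludes large graphs. For other methods, the best general results are governed by the maximum degree $\nu_{\max}$. Column-by-column quasi-posteriors \cite{AB} and $\ell_0$-penalized pseudo-likelihood \cite{BCM} need $n\gtrsim\nu_{\max}\log p$. The condition number is removed in \cite{MVL,KKMM}, with sample sizes that still grow with $\nu_{\max}$. Large degrees have been handled for special structures such as trees \cite{CL}. Closest in this respect is the work of Tandon and Ravikumar \cite{TR} on Ising models with a few hubs.

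Our goal is a selection theory for the B-CONCORD posterior that is governed by neither $d$ nor $\nu_{\max}$. Theorem \ref{t1} concerns the same posterior as \cite{JKM}. It replaces $d$ by a local edge count $\dl\le 3d+1$, and drops the bounds on the condition number and on the size of competing graphs. Theorem \ref{t2} drops the diagonal estimates as well. Theorem \ref{t3} shows that $\dl$ can be made logarithmic by rescaling the variables. This gives the minimax rate on \emph{all} graphs of bounded degree, expanders included, and it continues to hold with any number of hubs of any degree, provided each hub is adjacent to boundedly many others. We know of no earlier strong selection consistency theorem for a posterior on precision matrices that allows a degree larger than $n$.

The proofs adapt the weighted energy estimates of Agmon \cite{Agmon} and Combes and Thomas \cite{CT}. The use of random scales resembles localization at large disorder \cite{AM}, and is analyzed by a standard exploration argument from subcritical percolation. Unequal weights for the $p$ regressions appear already in \cite{Peng}, and the sensitivity of penalized graph estimates to the units of measurement is studied in \cite{CRS}.

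Section \ref{s2} defines the posterior, the local edge count and the rescaling. Section \ref{s3} states the general consistency theorems. Section \ref{s4} treats the rescaled procedure and gives lower bounds. All proofs are in the Appendices.

\section{The B-CONCORD framework and the choice of units}\label{s2}

Let $p\ge3$. The rows of the $n\times p$ matrix $Y$ are independent copies of a centered vector $y$ with covariance matrix $\Sigma=(\Omega^0)^{-1}$ and correlation matrix $R$. Put $S=Y'Y/n$. We identify a graph with its edge set. The true graph $G$ consists of the pairs $j\ne k$ with $\omega^0_{jk}\neq0$. It has $d$ edges, and vertex $j$ has neighborhood $N_j$ and degree $\nu_j$. We write $\Omega_j$ for the $j$th column of a matrix $\Omega$, and $e_j$ for the $j$th unit vector. A constant $L\ge2$ is fixed throughout, and $\gamma=1/(128L)$.

\subsection{The posterior distribution of the sparsity pattern}

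The CONCORD generalized likelihood of a symmetric matrix $\Omega$ with positive diagonal $\delta$ is $\prod_j\delta_j^n\exp\{-\frac n2\tr(\Omega^2S)\}$. Under the prior, the off-diagonal entries $\omega_e$ are independent. Each is zero with probability $1-q$, and otherwise has the $N(0,1/\lambda_e)$ density $\phi_e$, where $1/L\le\lambda_e\le L$. Set $\Gamma=\log\{(1-q)/q\}$. For a graph $H$ let
\begin{equation}\label{Z}
Z(H,\delta)=e^{-\Gamma|H|}\int\exp\Big\{n\tr\Omega-\frac n2\tr(\Omega^2S)\Big\}\prod_{e\in H}\phi_e(\omega_e)\,d\omega_e ,
\end{equation}
where $\Omega$ has diagonal $\delta$ and its off-diagonal entries vanish outside $H$. We study two distributions on the set of all graphs:
\[
\pi(H\mid\hat\delta,Y)\propto Z(H,\hat\delta),\qquad\qquad
\pi(H\mid Y)\propto\int_{(0,3L]^p}Z(H,\delta)\,d\delta .
\]
The first is the posterior in Theorem 1 of \cite{JKM}, without the cap on $|H|$. The second uses no estimate $\hat\delta$. It gives each diagonal entry the prior density proportional to $\delta_j^{-n}e^{n\delta_j}$, which \cite{JKM} use for refitting, restricted to $(0,3L]$. The exponent in \eqref{Z} is then $-n$ times the D-trace loss \cite{ZZ}, as in \cite{Raha}. The off-diagonal Gibbs updates are unchanged, and the diagonal updates are truncated normal.

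\subsection{The local edge count}

Fix a set $K$ of vertices, possibly empty, whose elements we call \emph{hubs}. The other vertices are \emph{ordinary}. The posterior does not depend on $K$. Define
\[
W_j=\begin{cases}N_j\setminus K,&j\in K,\\ \emptyset,&j\notin K,\end{cases}
\qquad P_j=(N_j\cup\{j\})\setminus W_j,\qquad \kappa=\max_j|P_j| .
\]
Thus $\kappa$ ignores the number of ordinary neighbors of a hub.

Order the vertices by variance: $k\prec j$ if $\sigma_{kk}<\sigma_{jj}$, with ties broken by index. Let $\rho(a,b)=(a-b)^2/(ab)$, with $\rho(0,0)=0$ and $\rho=\infty$ if exactly one argument is zero. Call $\theta\in[0,\infty)^p$ \emph{slowly varying} if
\begin{equation}\label{slow}
\sum_{k\in N_j,\ k\prec j}\frac{\sigma_{kk}}{\sigma_{jj}}\,\rho(\theta_j,\theta_k)\le\gamma\qquad\text{for every } j .
\end{equation}
The \emph{local edge count} is
\begin{equation}\label{dloc}
\dl=\max_i\ \min\Big\{\sum_j\theta_j|P_j|\ :\ \theta\in[0,1]^p\text{ is slowly varying, }\ \theta=1\text{ on }\bigcup_{j\in P_i}P_j\Big\}.
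\end{equation}
The indicator of the connected component of $i$ is feasible, so
\[
\kappa\le\dl\le3d+1 .
\]
Each minimum is attained, because $\rho$ is lower semicontinuous. By \eqref{slow}, $\theta$ may drop sharply across an edge whose endpoints have very different variances. The next step creates such edges.

\subsection{Rescaling the variables}\label{resc}

Multiplying $y_j$ by $a_j>0$ does not change $G$ or $R$. It gives the $j$th regression the weight $a_j^{-2}$ in the exponent of \eqref{Z}. Our rescaling takes the following inputs, which must be deterministic or independent of $Y$:
\begin{itemize}
\item an integer $h\ge1$ and a set $K$ for which $\kappa\le h+1$;
\item numbers $g_j$ with $|W_j|\le g_j\le p$ for $j\in K$, and $g_j=0$ for $j\notin K$;
\item rough variances $\hat\sigma_j\in[\sigma_{jj}/L,\ L\sigma_{jj}]$.
\end{itemize}
Corollary \ref{cor} explains how to obtain them. Put $M=8h$ and $t=50hL^2$. Let $b_j$ be the least element of $\{1,t^M,t^{2M},\dots\}$ with $b_j\ge t^Mg_j$. Draw \emph{colors} $\chi_1,\dots,\chi_p$ independently and uniformly from $\{1,\dots,M\}$, and replace
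\begin{equation}\label{scale}
y_j\quad\text{by}\quad a_j\,y_j/\sqrt{\hat\sigma_j},\qquad\text{where } a_j=t^{\chi_j}b_j .
\end{equation}
\emph{Rescaled B-CONCORD} is the posterior $\pi(\cdot\mid Y)$ computed from the rescaled data.

\section{High Dimensional Sparsity Selection Consistency under Local Conditions}\label{s3}

Below, $C_0$ is a sufficiently large constant depending only on $L$, and
\[
\ell=\log\big(n\max\{1,\sigma_{11},\dots,\sigma_{pp}\}\big).
\]

\begin{Assumption}[Tails]\label{a1}
$\mathbb E\exp(a'y)\le\exp(L\,a'\Sigma a)$ for all $a\in\mathbb R^p$.
\end{Assumption}
This sub-Gaussian condition does not depend on the units.

\begin{Assumption}[Hub variances]\label{a2}
$\sum_{k\in W_j}\sigma_{kk}\le\gamma\sigma_{jj}$ for all $j\in K$.
\end{Assumption}
This is vacuous when $K$ is empty, and the rescaling \eqref{scale} enforces it.

\begin{Assumption}[Local conditioning and sample size]\label{a3}
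We have $\max_j\omega^0_{jj}\le L$. With $m=17\kappa^2(1+\ell/\Gamma)$, every principal submatrix of $R$ of order at most $m$ has smallest eigenvalue at least $1/L$, and $n\ge C_0m\log p$.
\end{Assumption}
The condition numbers of $\Omega^0$ and $R$ may be arbitrarily large. This freedom is needed for large hubs. Indeed, if the spectrum of $\Omega^0$ lies in $[1/L,L]$, then $\|\Omega^0_j\|\le L$, so a column has only $O(n/\log p)$ entries of size $\sqrt{\log p/n}$ or more.

\begin{Assumption}[Signal strength]\label{a4}
$n(\omega^0_{jk})^2\max(\sigma_{jj},\sigma_{kk})\ge32L(\Gamma+\ell)$ for all $\{j,k\}\in G$.
\end{Assumption}
Because of the maximum, an edge has to be visible in only one of its two regressions.

As in \cite{JKM}, the first theorem uses estimates of the diagonal. We ask that
\begin{equation}\label{diag}
\max_j\sqrt{\sigma_{jj}}\,|\hat\delta_j-\omega^0_{jj}|\le L\sqrt{\log p/n}.
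\end{equation}

\begin{Theorem}[Strong selection consistency]\label{t1}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $\Gamma\ge C_0\,\dl\log p$. With probability at least $1-4p^{-3}$, the following hold for every $\hat\delta$ satisfying \eqref{diag}.
\begin{enumerate}
\item For every graph $H$,
\[
\frac{\pi(H\mid\hat\delta,Y)}{\pi(G\mid\hat\delta,Y)}\le e^{-\Gamma|H\triangle G|/2}.
\]
In particular, $\pi(G\mid\hat\delta,Y)\ge1-e^{-\Gamma/4}$.
\item If $e^{-\Gamma/4}<\min(\upsilon,1-\upsilon)$, the pairs whose posterior inclusion probability exceeds $\upsilon$ are exactly the edges of $G$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Theorem \ref{t1} contains Theorem 1 of \cite{JKM}, up to the numerical value of the constant $a_2$ in their choice $q=p^{-a_2d}$. Take $K=\emptyset$. Their tail, eigenvalue and diagonal assumptions give Assumption \ref{a1}, the conditioning part of Assumption \ref{a3}, and \eqref{diag}, for a fixed $L$. Moreover $\kappa\le\dl\le4d$, $\Gamma\sim a_2d\log p$ and $\ell\sim\log n$. Hence $m\log p=O(d^2\log p+d\log n)=o(n)$, and their signal condition implies Assumption \ref{a4}. Capping $|H|$ at a level above $d$ only increases the posterior probability of $G$.
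\end{Remark}

\begin{Theorem}[Consistency without diagonal estimates]\label{t2}
Suppose Assumptions \ref{a1}--\ref{a4} hold, and either
\begin{enumerate}
\item[(i)] $\Gamma\ge C_0(\dl\log p+\kappa\ell)$, or
\item[(ii)] $y$ is Gaussian and $\Gamma\ge C_0\kappa^2(\dl+\log p+\ell)$.
\end{enumerate}
With probability at least $1-6p^{-3}$, both conclusions of Theorem \ref{t1} hold for $\pi(\cdot\mid Y)$.
\end{Theorem}

\begin{Remark}[A hub adjacent to every vertex]
Let $N=p-1$ be large, $y_1=Nf$, and $y_j=\alpha_jf+\epsilon_j$ for $j\ge2$. Here $f$ and the $\epsilon_j$ are independent standard normal variables and $0<|\alpha_j|\le1$. The graph is a star, and $K=\{1\}$ gives $\kappa=2$. In \eqref{dloc}, take $\theta=1$ on $\{1,i\}$ and $\theta=2/(\gamma N)$ elsewhere. This gives $\dl\le3+4/\gamma$, although $d=\nu_{\max}=p-1$. Principal submatrices of $R$ of bounded order are well conditioned, and $(\omega^0_{1j})^2\sigma_{11}=\alpha_j^2$. With $\Gamma$ a large multiple of $\log(np)$, the star is therefore selected once $n\min_j\alpha_j^2\ge C\log(np)$.
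\end{Remark}

\section{Minimax Selection for Rescaled B-CONCORD}\label{s4}

In the original units $\dl$ can be large, for instance on an expander with equal variances. The rescaling removes this dependence on the geometry of the graph. Let $\bar\Omega=R^{-1}$ be the precision matrix of the standardized variables. We use the condition
\begin{equation}\label{sparse}
\lambda_{\min}(R_{AA})\ge1/L\qquad\text{whenever } |A|\le34(h+1)^2 .
\end{equation}
The constant $C_1$ below depends only on $h$ and $L$.

\begin{Theorem}[Selection after rescaling]\label{t3}
Suppose Assumption \ref{a1} and \eqref{sparse} hold, and let the inputs be as in Section \ref{resc}.
\begin{enumerate}
\item With probability at least $1-p^{-2}$ over the colors, the rescaled model has
\[
\dl\le(h+1)^3(2+6\log p).
\]
\item Let $0<\beta\le1$, and suppose $|\bar\omega_{jk}|\ge\beta\max\{1,\min(g_j,g_k)\}$ for all $\{j,k\}\in G$. Suppose also that
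\begin{equation}\label{rate}
n\beta^2\ge C_1\Gamma,\qquad
\Gamma\ge\begin{cases}C_1\log(np)&\text{if $y$ is Gaussian},\\ C_1(\log^2p+\log n)&\text{otherwise.}\end{cases}
\end{equation}
With probability at least $1-3p^{-2}$ over the colors and the data, both conclusions of Theorem \ref{t1} hold for rescaled B-CONCORD.
\end{enumerate}
\end{Theorem}

Let $\mathcal F(h,L,\beta)$ be the class of distributions that satisfy Assumption \ref{a1}, condition \eqref{sparse}, and the following two conditions:
\begin{itemize}
\item no vertex has more than $h$ neighbors of degree greater than $h$;
\item $|\bar\omega_{jk}|\ge\beta\min(\nu_j,\nu_k)$ for all $\{j,k\}\in G$.
\end{itemize}
This class is invariant under changes of units. It places no bound on the number of edges, the maximum degree or the condition number.

\begin{Corollary}\label{cor}
Let the distribution of $y$ lie in $\mathcal F(h,L,\beta)$ with $\beta\le1$, and assume \eqref{rate}.
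\begin{enumerate}
\item If $\nu_{\max}\le h$ and all variances lie in $[1/L,L]$, Theorem \ref{t3} applies with $K=\emptyset$ and $\hat\sigma_j=1$. The rescaling then uses neither the data nor the graph.
\item In general, valid inputs can be computed from $h$, $L$, $\beta$ and an independent pilot sample of size $n$. With these inputs, rescaled B-CONCORD gives $G$ probability at least $1-e^{-\Gamma/4}$, except on an event of probability at most $5p^{-2}$.
\end{enumerate}
\end{Corollary}

The next result shows that the Gaussian rate has the minimax order when $\log n=O(\log p)$. Its first part is the standard bound of \cite{WWR}, adapted to our class. Its second part shows that, for sub-Gaussian data, the factor $\min(\nu_j,\nu_k)$ on edges between hubs cannot be removed.

\begin{Proposition}\label{low}
Let $h\ge2$, $L\ge700(h+1)^2$, $\beta\le1/10$ and $n\beta^2\le(\log p)/200$, with $p$ large. Every estimator of $G$ has error probability at least $1/2$
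\begin{enumerate}
\item for some Gaussian member of $\mathcal F(h,L,\beta)$;
\item for some member of $\mathcal F(h,L,\beta)$, even if all edges are known except a single one joining two vertices of degree $N+1$. Here $N$ is any even number in $[4,\sqrt p]$.
\end{enumerate}
\end{Proposition}

\section{Discussion}

Symmetry couples the $p$ regressions in B-CONCORD, so an error in one of them can spread to the others. The local edge count bounds this spread, and the choice of units controls it. The same quadratic exponent and the same off-diagonal Gibbs updates then give minimax selection on a class that includes hubs of any degree.

The results have several limits. The constant $C_1$ from our proof is exponential in $h\log h$, so Theorem \ref{t3} establishes a rate and is not a tuning recommendation. When all degrees grow, the results in \cite{BCM,MVL} have better dependence on the degree. The pilot step takes time $p^{O(h)}$, and it already finds the edges at ordinary vertices. We use it only to supply the scales, and it does not decide pairs of hubs. We do not know whether the extra $\log p$ for non-Gaussian data is necessary. Finally, as in \cite{JKM}, the theorems concern the exact posterior and give no mixing time for the sampler.

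\appendix

\section*{Appendix A: Proof of Theorem 1}
\setcounter{section}{1}\setcounter{equation}{0}

In Appendices A and B, the constants $C$ and $c$ depend only on $L$, and $C_0$ is chosen last. The plan is to take a matrix supported on a wrong graph, restore it to the truth near the errors, and let the correction fade with a slowly varying weight. Only the noise under that weight enters the comparison.

\begin{Lemma}\label{conc}
Under Assumption \ref{a1} there is $c>0$ such that, with $s_*=cn/\log p$, the following event $\mathcal A$ has probability at least $1-4p^{-3}$. For every set $A$ with $1\le|A|\le s_*$, every $j$, and all $u,v$ in the span of $\Omega^0_j$ and $\{e_k:k\in A\}$,
\[
|u'(S-\Sigma)v|\le\tfrac12\sqrt{|A|/s_*}\,\sqrt{u'\Sigma u\cdot v'\Sigma v}.
\]
\end{Lemma}

\begin{proof}
We use the following bound \cite[Theorem 5.39 and Remark 5.40]{V}. Take $n$ independent isotropic sub-Gaussian vectors in $\mathbb R^s$, and put $\varepsilon=\sqrt{(s+x)/n}$. With probability at least $1-2e^{-x}$, their sample second moment matrix is within $C\max(\varepsilon,\varepsilon^2)$ of the identity in operator norm. Here $C$ depends only on the sub-Gaussian norm.

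Apply this in a $\Sigma$-orthonormal basis of the given span, with $s\le|A|+1$ and $x=5|A|\log p$. Then $\varepsilon^2\le7|A|\log p/n$, which gives the inequality for small $c$. The total failure probability is at most $\sum_{a\ge1}2p^{a+1}p^{-5a}\le4p^{-3}$.
\end{proof}

We work on $\mathcal A$ from now on. Assumption \ref{a3} gives $s_*\ge m\ge17\kappa^2$. Let $\|v\|_0$ be the number of non-zero entries of $v$, and put $\|v\|_*=\sum_k\sqrt{n\sigma_{kk}}\,|v_k|$. Lemma \ref{conc} gives $s_{kk}\le2\sigma_{kk}$ and $\|Y\Omega^0_j\|^2\le2n\omega^0_{jj}$. It also gives $\|Yv\|^2\ge\frac n2v'\Sigma v$ when $\|v\|_0\le s_*$. Hence
\begin{equation}\label{norms}
\|Yv\|^2\le2\|v\|_*^2\ \text{ for all } v,\qquad
\|Yv\|^2\ge\frac n{2L}\sum_k\sigma_{kk}v_k^2\ \text{ if }\|v\|_0\le m .
\end{equation}

\medskip\noindent{\bf Centering.}
Let $\Omega^*=\Omega^0+\operatorname{diag}(D_1,\dots,D_p)$, where the $D_j$ are any numbers with $n\sigma_{jj}D_j^2\le L^2\log p$. For symmetric $\Omega$ put $\Delta=\Omega-\Omega^*$ and
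\[
\cL(\Omega)=\frac n2\tr(\Omega^2S)-n\tr\Omega+\frac12\sum_e\lambda_e\omega_e^2
=\text{const}+\sum_jQ_j(\Delta_j)+\frac12\sum_e\lambda_e\omega_e^2 .
\]
Here
\begin{gather*}
Q_j(v)=\tfrac12\|Y(\Omega_j^*+v)\|^2-\tfrac12\|Y\Omega_j^*\|^2-nv_j=\xi_j'v+\tfrac12\|Yv\|^2,\\
\xi_j=n(S-\Sigma)\Omega^0_j+nD_jSe_j .
\end{gather*}
We have $(\Omega_j^0)'\Sigma\Omega_j^0=\omega^0_{jj}\le L$ and $|nD_jv'Se_j|\le L\sqrt{2\log p}\,\|Yv\|$. So Lemma \ref{conc} yields
\begin{equation}\label{score}
|\xi_j'v|\le C\sqrt{\|v\|_0\log p}\,\|Yv\|\ \text{ if }\|v\|_0\le s_*,\qquad
|\xi_{kj}|\le C\sqrt{n\sigma_{kk}\log p}.
\end{equation}
The first expression for $Q_j$ shows, with no sparsity requirement, that
\begin{equation}\label{crude}
Q_j(v)\ge-Cn\qquad\text{whenever } v_j\le3L .
\end{equation}

\medskip\noindent{\bf Weights.}
If $\{j,k\}\in G$ and $k\prec j$, we say that $k$ \emph{owns} the edge. By Assumption \ref{a2}, every $k\in W_j$ satisfies $k\prec j$. Consequently,
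\begin{equation}\label{own}
\text{if $k$ owns $\{j,k\}$, then } j\in P_k .
\end{equation}
In particular, each vertex owns fewer than $\kappa$ edges. Extend a vertex weight $\theta$ to pairs by setting $\theta_{jj}=\theta_j$, and $\theta_{jk}=\theta_{kj}=\theta_k$ for $k\prec j$. By \eqref{own},
\begin{equation}\label{mass}
\sum_j\sum_{k\in P_j\cup W_j}\theta_{jk}\le2\sum_j\theta_j|P_j| .
\end{equation}
Put $\tau_{kj}=\sigma_{kk}$ for $k\in P_j$ and $\tau_{kj}=\sigma_{jj}$ for $k\in W_j$, so that $\tau_{kj}\ge\sigma_{kk}$. Let $\theta^{(i)}$ attain the minimum for $i$ in \eqref{dloc}, and define
\[
\cN(\theta)=\sum_j\sum_{k\in P_j\cup W_j}\theta_{jk}\frac{\xi_{kj}^2}{n\tau_{kj}},\qquad
\cR=\max_i\cN(\theta^{(i)})+\dl+\min(\dl,\kappa^2)\log p .
\]
By \eqref{score} and \eqref{mass},
\begin{equation}\label{Rb}
\cR\le C\dl\log p .
\end{equation}

\begin{Lemma}\label{closure}
If $\theta^1,\dots,\theta^s$ are slowly varying, then so is $\min(1,\sum_a\theta^a)$.
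\end{Lemma}

\begin{proof}
On each component of $G$, a slowly varying vector is either positive or identically zero, and we may discard the zero summands. For positive $\theta$, condition \eqref{slow} reads
\[
\sum_{k\in N_j,\,k\prec j}\sigma_{kk}\frac{(\theta_j-\theta_k)^2}{\theta_k}\le\gamma\sigma_{jj}\theta_j .
\]
The left side is subadditive in $\theta$ by Cauchy--Schwarz, and the right side is additive. So the sum is slowly varying. Finally, $\rho(a,b)=a/b+b/a-2$ increases with $|\log(a/b)|$, which truncation at $1$ cannot increase.
\end{proof}

Fix $H\ne G$ and put $r=|H\triangle G|$. Let $T_0$ be the set of endpoints of edges in $H\triangle G$, and define
\[
T=T_0\cup\{j:W_j\cap T_0\ne\emptyset\}\subseteq\bigcup_{i\in T_0}P_i,\qquad
\theta=\min\Big(1,\sum_{i\in T_0}\theta^{(i)}\Big).
\]
Then $\theta$ is slowly varying, and $\theta=1$ on $P_j$ for every $j\in T$. Since $|T_0|\le2r$,
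\begin{equation}\label{counts}
|T|\le2\kappa r,\qquad\sum_j\theta_j|P_j|\le2r\dl,\qquad\sum_{j\in T}|P_j|\le2r\min(\dl,\kappa^2).
\end{equation}
For a symmetric $\Omega$ whose off-diagonal entries vanish outside $H$, define
\[
\tilde\Delta_{jk}=(1-\theta_{jk})\Delta_{jk},\qquad\tilde\Omega=\Omega^*+\tilde\Delta,\qquad
\cE=n\sum_{j\notin T}\theta_j\sum_{k\in P_j}\sigma_{kk}\Delta_{kj}^2 .
\]
We have $\theta_e=1$ on $H\setminus G$, so the off-diagonal entries of $\tilde\Omega$ vanish outside $G$.

\begin{Lemma}[Comparison]\label{comp}
Under Assumptions \ref{a1}--\ref{a4}, on $\mathcal A$, if $\Delta_{jj}\le3L$ for all $j$, then
\[
\cL(\Omega)-\cL(\tilde\Omega)\ge\frac{\cE}{16L}+\Xi,\qquad\text{where }\ \Xi=2(\Gamma+\ell)|G\setminus H|-\Big(\frac\Gamma4+C\cR\Big)r .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: two facts about $T$.}
\begin{itemize}
\item[(F1)] If $k$ owns $\{j,k\}$ and $\theta_k\ne\theta_j$, then $k\notin T$. Otherwise $\theta=1$ on $P_k$, which contains $k$ and $j$ by \eqref{own}.
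\item[(F2)] $W_j\cap T=W_j\cap T_0$, and this set is empty if $j\notin T$. Indeed, $T\setminus T_0$ consists of hubs, while $W_j$ contains none.
\end{itemize}
Put
\[
\cE_j=n\sigma_{jj}\sum_{k\in N_j\setminus T,\ k\prec j}\theta_k\Delta_{kj}^2 .
\]
By \eqref{own} and the symmetry of $\Delta$, we have $\sum_j\cE_j\le\cE$.

\emph{Step 2: an inequality for one column.} Write $\Delta_j=u^j+v^j$, where $v^j$ is the restriction of $\Delta_j$ to $W_j\setminus T$. We claim that
\begin{equation}\label{col}
Q_j(\Delta_j)-Q_j(\tilde\Delta_j)\ge\sum_k\theta_{jk}\xi_{kj}\Delta_{kj}+\tfrac14\theta_j\|Yu^j\|^2-4\gamma\cE_j .
\end{equation}
If $\theta_j=0$, then $j\notin T$ and $\theta$ vanishes on $N_j$, so both sides are zero. Suppose $\theta_j>0$.

The vector $c^j=(1-\theta_j)\Delta_j-\tilde\Delta_j$ has entries $(\theta_{jk}-\theta_j)\Delta_{kj}$. A non-zero entry requires $k\prec j$ and $\theta_k\ne\theta_j$. It also requires $k\in N_j$, since both endpoints of a false edge have weight one. By (F1), such a $k$ lies outside $T$. Cauchy--Schwarz and \eqref{slow} give
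\begin{equation}\label{comm}
\|c^j\|_*^2\le\cE_j\sum_{k\in N_j,\,k\prec j}\frac{\sigma_{kk}}{\sigma_{jj}}\frac{(\theta_k-\theta_j)^2}{\theta_k}\le\gamma\theta_j\cE_j .
\end{equation}
Similarly, using $\theta_j/\theta_k\le2+\rho(\theta_j,\theta_k)$, Assumption \ref{a2} and \eqref{slow},
\begin{equation}\label{light}
\theta_j\|v^j\|_*^2\le\cE_j\sum_{k\in W_j}\frac{\sigma_{kk}}{\sigma_{jj}}\frac{\theta_j}{\theta_k}\le3\gamma\cE_j .
\end{equation}
By convexity of the squared norm,
\[
\|Y\tilde\Delta_j\|^2\le(1-\theta_j)\|Y\Delta_j\|^2+\|Yc^j\|^2/\theta_j,\qquad
\|Y\Delta_j\|^2\ge\tfrac12\|Yu^j\|^2-\|Yv^j\|^2 .
\]
Combining these with \eqref{norms}, \eqref{comm} and \eqref{light} proves \eqref{col}.

\emph{Step 3: columns outside $T$.} For $j\notin T$, the vector $u^j$ is supported on $P_j$ by (F2). So \eqref{norms} gives
\[
\sum_{j\notin T}\tfrac14\theta_j\|Yu^j\|^2\ge\frac{\cE}{8L}.
\]

\emph{Step 4: columns in $T$.} For $j\in T$, let $X_j$ consist of the neighbors of $j$ in $H\setminus G$, together with $W_j\cap T_0$. Then $u^j$ is supported on $P_j\cup X_j$, and $\theta_j=\theta_{jk}=1$ for all $k$ in this set. A vertex lies in at most $\kappa-1$ of the sets $W_j$, so
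\begin{equation}\label{X}
\sum_{j\in T}|X_j|\le2r+(\kappa-1)|T_0|\le2\kappa r .
\end{equation}
If $\kappa+|X_j|\le s_*$, we bound the terms of \eqref{col} that involve $u^j$ by \eqref{score}:
\begin{equation}\label{unsat}
\xi_j'u^j+\tfrac14\|Yu^j\|^2\ge\tfrac18\|Yu^j\|^2-C(|P_j|+|X_j|)\log p .
\end{equation}
If $\kappa+|X_j|>s_*$, call $j$ \emph{saturated}. For such a column we do not use \eqref{col}. Since $|X_j|>s_*/2$, \eqref{crude} gives $Q_j(\Delta_j)\ge-C|X_j|\log p$. Also $\tilde\Delta_j=-c^j$, so \eqref{norms} and \eqref{score} give $Q_j(\tilde\Delta_j)\le C\sqrt{\log p}\,\|c^j\|_*+\|c^j\|_*^2$. By \eqref{comm},
\begin{equation}\label{sat}
Q_j(\Delta_j)-Q_j(\tilde\Delta_j)\ge-C|X_j|\log p-4\gamma\cE_j .
\end{equation}

\emph{Step 5: the missing edges.} Let $o_j$ be the number of edges of $G\setminus H$ owned by $j$, so that $\sum_{j\in T}o_j=|G\setminus H|$. For such an edge $\{j,k\}$ we have $k\in P_j$, $u^j_k=-\omega^0_{jk}$ and $\sigma_{kk}\ge\sigma_{jj}$. If $\kappa+|X_j|\le m$, then $j$ is not saturated, and \eqref{norms} and Assumption \ref{a4} give
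\[
\tfrac18\|Yu^j\|^2\ge2(\Gamma+\ell)o_j .
\]
Every other $j\in T$ has $|X_j|>16\kappa^2(1+\ell/\Gamma)$. By \eqref{X}, these vertices own at most $r/\{8(1+\ell/\Gamma)\}$ edges in total. Therefore
\[
\sum_{j\in T\text{ not saturated}}\tfrac18\|Yu^j\|^2\ge2(\Gamma+\ell)|G\setminus H|-\frac{\Gamma r}4 .
\]

\emph{Step 6: the remaining linear terms.} The terms $\theta_{jk}\xi_{kj}\Delta_{kj}$ not yet used have either $k\in W_j\setminus T$, or $j\notin T$ and $k\in P_j$. Consider $n\theta_{jk}\tau_{kj}\Delta_{kj}^2$ for such a pair.
\begin{itemize}
\item In the first case it is a term of $\cE_j$.
\item In the second case, if $\theta_{jk}=\theta_j$, it is a term of $\cE$.
\item In the second case, if $\theta_{jk}\ne\theta_j$, then $k\prec j$, and $k\notin T$ by (F1). So it is at most a term of $\cE_j$.
\end{itemize}
These quantities therefore sum to at most $2\cE$. By Cauchy--Schwarz, the remaining linear terms have total absolute value at most
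\[
\sqrt{2\cE\,\cN(\theta)}\le\frac{\cE}{32L}+16L\,\cN(\theta).
\]
As $\cN$ is linear and increasing in $\theta$, we have $\cN(\theta)\le2r\max_i\cN(\theta^{(i)})$.

\emph{Step 7: the slab.} We have $\tilde\omega_e=(1-\theta_e)\omega_e+\theta_e\omega^0_e$ and $|\omega^0_e|\le L$. Convexity, \eqref{mass} and \eqref{counts} give
\[
\sum_e\lambda_e(\tilde\omega_e^2-\omega_e^2)\le L^3\sum_{e\in G}\theta_e\le Cr\dl .
\]

Now add up all contributions. The coefficient of $\cE$ is $\frac1{8L}-4\gamma-\frac1{32L}=\frac1{16L}$. By \eqref{counts} and \eqref{X}, the logarithmic terms in \eqref{unsat} and \eqref{sat} total at most $Cr\min(\dl,\kappa^2)\log p$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $F_H(\delta)$ be the minimum of $\cL$ over the matrices integrated in \eqref{Z}. Let $\Phi\succeq0$ be the matrix of the quadratic form $\tr(\Omega^2S)$ in the off-diagonal entries, and let $\Lambda=\operatorname{diag}(\lambda_e)$. The diagonal entries of $\Phi$ are $s_{jj}+s_{kk}$. Gaussian integration gives
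\[
Z(H,\delta)=V_H\,e^{-F_H(\delta)},\qquad
V_H=e^{-\Gamma|H|}\det\big\{(I+n\Lambda^{-1/2}\Phi\Lambda^{-1/2})_{HH}\big\}^{-1/2}.
\]
Adding an edge $\{j,k\}$ multiplies the determinant by a Schur complement. This factor lies between $1$ and $1+nL(s_{jj}+s_{kk})\le e^{2\ell}$. Comparing both graphs with $G\cap H$, and using $|H|-|G|=r-2|G\setminus H|$, we obtain
\begin{equation}\label{V}
\frac{V_H}{V_G}\,e^{-\Xi}\le\exp\{-\Gamma r+(2\Gamma+\ell)|G\setminus H|-\Xi\}\le\exp\{-(\tfrac34\Gamma-C\cR)r\}.
\end{equation}
Take $D_j=\hat\delta_j-\omega^0_{jj}$, and apply Lemma \ref{comp} to the matrix attaining $F_H(\hat\delta)$. Here $\Delta_{jj}=0$, so $\tilde\Omega$ also has diagonal $\hat\delta$. Hence $F_H(\hat\delta)\ge F_G(\hat\delta)+\Xi$. By \eqref{Rb} and \eqref{V}, the posterior ratio is at most $e^{-\Gamma r/2}$ when $C_0$ is large.

At most $(p^2/2)^r$ graphs differ from $G$ in $r$ edges, and $\Gamma\ge8\log p$. So the ratios sum to at most $\sum_{r\ge1}(\frac12e^{-\Gamma/4})^r\le e^{-\Gamma/4}$, which proves part 1. Each true edge then has inclusion probability at least $1-e^{-\Gamma/4}$, and each other pair has inclusion probability at most $e^{-\Gamma/4}$. This proves part 2.
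\end{proof}

\section*{Appendix B: Proof of Theorem 2}
\setcounter{section}{2}\setcounter{equation}{0}

Take $D_j=(n\sigma_{jj})^{-1/2}$, and let $\delta^*$ be the diagonal of $\Omega^*$. Since $\sigma_{jj}\ge1/\omega^0_{jj}\ge1/L$, we have $D_j\le L$. Thus $\delta^*_j\in[D_j,3L-D_j]$.

\begin{Lemma}\label{integ}
Under Assumptions \ref{a1}--\ref{a4}, on $\mathcal A$,
\[
\frac{\pi(H\mid Y)}{\pi(G\mid Y)}\le\exp\{-(\tfrac34\Gamma-C\cR-2\kappa\ell)r\}.
\]
\end{Lemma}

\begin{proof}
For $\delta\in(0,3L]^p$ put $\tilde\delta_j=(1-\theta_j)\delta_j+\theta_j\delta_j^*$. Keeping only the diagonal terms of $\cE$ in Lemma \ref{comp} gives
\begin{equation}\label{FF}
F_H(\delta)\ge F_G(\tilde\delta)+\Xi+\sum_{j\notin T}\frac{\theta_j(\delta_j-\delta_j^*)^2}{16LD_j^2}.
\end{equation}
Let $J=\{j:\theta_j>1/2\}$, which contains $T$. Let $z_j$, $j\in J$, be independent and uniform on $(-D_j/2,D_j/2)$, and put $z_j=0$ for $j\notin J$. For $j\in J$ we have $\tilde\delta_j\in[D_j/2,3L-D_j/2]$. Hence $\tilde\delta+z\in(0,3L]^p$.

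The function $F_G$ is quadratic. Its Hessian is a Schur complement, bounded above by $n\operatorname{diag}(s_{jj})$. Since $ns_{jj}D_j^2\le2$, we get $\mathbb E F_G(\tilde\delta+z)\le F_G(\tilde\delta)+|J|$. Jensen's inequality now gives
\[
e^{-F_G(\tilde\delta)}\le e^{|J|}\prod_{j\in J}D_j^{-1}\int_{(0,3L]^J}e^{-F_G(x_J,\tilde\delta_{J^c})}\,dx_J .
\]
The right side does not depend on $\delta_J$. Combine this with \eqref{FF}, and integrate $e^{-F_H(\delta)}$ one coordinate at a time.
\begin{itemize}
\item A coordinate $j\in T$ contributes the factor $3L/D_j\le e^\ell$.
\item A coordinate $j\in J\setminus T$ contributes at most $D_j^{-1}\int_{\mathbb R}e^{-x^2/(32LD_j^2)}dx=\sqrt{32\pi L}$.
\item For $j\notin J$, drop its term in \eqref{FF} and change variables from $\delta_j$ to $\tilde\delta_j\in(0,3L]$. The Jacobian is $(1-\theta_j)^{-1}\le e^{2\theta_j}$.
\end{itemize}
Since $|J|\le2\sum_j\theta_j$, the bounds \eqref{counts} give
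\[
\int_{(0,3L]^p}e^{-F_H}\le\exp\{-\Xi+2\kappa\ell r+C\dl r\}\int_{(0,3L]^p}e^{-F_G}.
\]
The lemma follows from \eqref{V}.
\end{proof}

\begin{Lemma}\label{gauss}
If moreover $y$ is Gaussian, then $\cR\le C\kappa^2(\dl+\log p)$ on $\mathcal A$, outside an event of probability at most $10p^{-5}$.
\end{Lemma}

\begin{proof}
Each vertex owns fewer than $\kappa$ edges. So greedy coloring, in decreasing order for $\prec$, splits the vertices into at most $\kappa$ independent sets. Splitting a vector $x$ accordingly into pieces $x^a$ gives
\[
x'\Omega^0x\le\kappa\sum_a(x^a)'\Omega^0x^a\le\kappa L\|x\|^2 .
\]

Let $\zeta_{kj}=\sqrt{n/\tau_{kj}}\;e_k'(S-\Sigma)\Omega^0_j$ for $k\in P_j\cup W_j$. On $\mathcal A$, we have $|\xi_{kj}|/\sqrt{n\tau_{kj}}\le|\zeta_{kj}|+2$. Given a unit vector $(u_{kj})$ indexed by these pairs, let $U$ be the matrix with entries $u_{kj}/\sqrt{\tau_{kj}}$ on them and zeros elsewhere. Writing the observations as $\Sigma^{1/2}x_i$ with $x_i$ standard normal, we get
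\[
\sum u_{kj}\zeta_{kj}=n^{-1/2}\sum_{i=1}^n(x_i'Bx_i-\tr B),\qquad B=\Sigma^{1/2}U(\Omega^0)^{1/2}.
\]
Assumption \ref{a2} gives $\sum_{k\in P_j\cup W_j}\sigma_{kk}/\tau_{kj}\le\kappa+1$. By Cauchy--Schwarz,
\[
\|B\|_F^2\le\kappa L\sum_jU_j'\Sigma U_j\le\kappa(\kappa+1)L .
\]
The Hanson--Wright inequality \cite{RV} gives $|\sum_i(x_i'Bx_i-\tr B)|\le C\|B\|_F(\sqrt{nx}+x)$ with probability at least $1-2e^{-x}$. Take $x=10\log p$ and $s=\lceil\log p\rceil$. The unit sphere in $\mathbb R^s$ has a $1/2$-net of size $5^s\le5p^2$. Hence any fixed block of at most $s$ pairs satisfies
\begin{equation}\label{block}
\sum_{\text{block}}\zeta_{kj}^2\le C\kappa^2\log p
\end{equation}
with probability at least $1-10p^{-8}$.

For each $i$, sort the pairs by decreasing $\theta^{(i)}_{jk}$ and cut the list into consecutive blocks of length $s$. These blocks do not depend on the data, and there are at most $p^3$ in all. So \eqref{block} holds for all of them with probability at least $1-10p^{-5}$. The largest weight in a block is at most the mean weight in the preceding block. By \eqref{mass}, the largest weights therefore sum to at most $1+2\dl/s$. It follows that
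\[
\cN(\theta^{(i)})\le C\kappa^2(1+2\dl/s)\log p+C\dl\le C\kappa^2(\dl+\log p).\qedhere
\]
\end{proof}

Combine Lemma \ref{integ} with \eqref{Rb} in case (i), and with Lemma \ref{gauss} in case (ii). In both cases the posterior ratio is at most $e^{-\Gamma r/2}$, outside an event of probability at most $4p^{-3}+10p^{-5}\le6p^{-3}$. Summing over $H$ as in Appendix A proves Theorem \ref{t2}. \qed

\section*{Appendix C: Proof of Theorem 3}
\setcounter{section}{3}\setcounter{equation}{0}

In this appendix $\Sigma$, $\Omega^0$ and $\prec$ refer to the rescaled variables, so $a_j^2/L\le\sigma_{jj}\le La_j^2$. If $k\in W_j$, then $a_k\le t^M$ and $a_j\ge t^{M+1}|W_j|$. If $\chi_j\ne\chi_k$, then $a_j$ and $a_k$ are distinct powers of $t$, and $t>L$. Hence
\begin{equation}\label{gap}
\frac{\sigma_{kk}}{\sigma_{jj}}\le\frac{L^2}{t^2|W_j|^2}\ \text{ if } k\in W_j,\qquad
\frac{\sigma_{kk}}{\sigma_{jj}}\le\frac{L^2}{t^2}\ \text{ if } k\prec j\text{ and }\chi_k\ne\chi_j .
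\end{equation}
The first bound gives Assumption \ref{a2}.

Call an edge \emph{level} if it joins two hubs or two ordinary vertices. Each vertex meets at most $h$ level edges. Put $\epsilon=1/(8h)$, and give the edges of $G$ the weights
\[
w_{jk}=\begin{cases}
1&\text{if the edge is level and }\chi_j=\chi_k,\\
\epsilon&\text{if the edge is level and }\chi_j\ne\chi_k,\\
\epsilon/|W_j|&\text{if } k\in W_j .
\end{cases}
\]
At each vertex, the weights smaller than one sum to at most $(h+1)\epsilon\le1/4$. Let $\psi^i_j$ be the largest product of weights along a path from $i$ to $j$. We set $\psi^i_i=1$, and $\psi^i_j=0$ if there is no path.

Across an edge $\{j,k\}$, the values of $\psi^i$ differ by a factor of at most $1/w_{jk}$. So $\rho(\psi^i_j,\psi^i_k)\le1/w_{jk}$, and it vanishes if $w_{jk}=1$. By \eqref{gap}, the left side of \eqref{slow} is at most
\[
\frac{hL^2}{t^2\epsilon}+\frac{L^2}{t^2\epsilon}\le\frac{16h^2L^2}{t^2}\le\gamma .
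\]
Thus $\psi^i$ is slowly varying for every coloring.

\begin{Lemma}\label{perc}
For each $i$ and $u>0$, we have $\mathbb P\big(\sum_j\psi^i_j>2+2u\big)\le e^{-u}$.
\end{Lemma}

\begin{proof}
Compute $\psi^i$ by Dijkstra's algorithm with edge lengths $-\log w$, revealing colors only as needed. At step $s$ the algorithm settles a vertex $j$ with value $x_s=\psi^i_j$, and $1=x_1\ge x_2\ge\cdots$. We then reveal $\chi_j$. For each unsettled vertex of unknown color joined to $j$ by a level edge, we ask whether its color equals $\chi_j$. Let $B_s$ be the number of positive answers. A color counts as known only after a positive answer, or after its vertex is settled.

These queries determine the weights of all edges from $j$ to unsettled vertices. So $x_s$ is determined by the history before step $s$. Once the component of $i$ is exhausted, put $x_s=B_s=0$.

Each vertex is queried at most $h$ times. Given the history and $\chi_j$, the unknown colors are therefore independent and uniform on sets of at least $7h$ values. Hence
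\[
\mathbb E[e^{x_sB_s}\mid\text{history}]\le\Big(1+\frac{e^{x_s}-1}{7h}\Big)^h\le e^{(e-1)x_s/7}\le e^{x_s/4}.
\]
Iterating gives $\mathbb E\exp\{\sum_sx_s(B_s-1/4)\}\le1$.

Let $\Psi=\sum_j\psi^i_j=\sum_sx_s$. Every settled vertex $k\ne i$ has $\psi^i_k=x_sw_{jk}$, for a neighbor $j$ settled at an earlier step $s$. For a given $s$, the vertices with $w_{jk}<1$ contribute at most $x_s/4$ to $\Psi$. If $w_{jk}=1$, then $k$ gave a positive answer at some step $s'\le s$, and $\psi^i_k\le x_{s'}$. Therefore
\[
\Psi\le1+\Psi/4+\sum_sx_sB_s .
\]
This says that $\sum_sx_s(B_s-1/4)\ge\Psi/2-1$. Markov's inequality completes the proof.
\end{proof}

Take $u=3\log p$. With probability at least $1-p^{-2}$, every $\psi^i$ has total mass at most $2+6\log p$. For a given $i$, let $A=\bigcup_{j\in P_i}P_j$, so that $|A|\le\kappa^2$. By Lemma \ref{closure}, $\min(1,\sum_{k\in A}\psi^k)$ is feasible in \eqref{dloc}. Hence $\dl\le\kappa^3(2+6\log p)$, which is part 1.

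For part 2, fix such a coloring. Assumption \ref{a1} is scale invariant, and Assumption \ref{a2} was shown above. We check the other hypotheses of Theorem \ref{t2}.

\emph{The diagonal.} The rows of $R\bar\Omega_j=e_j$ indexed by $P_j$ read
\[
R_{P_jP_j}\bar\Omega_{P_j,j}=(e_j)_{P_j}-\sum_{k\in W_j}R_{P_j,k}\,\bar\omega_{kj}.
\]
For an ordinary vertex $j$, \eqref{sparse} gives $\|\bar\Omega_j\|\le L$. So $|\bar\omega_{kj}|\le L$ whenever $k\in W_j$. The same identity then gives $\bar\omega_{jj}\le L(1+L\sqrt{h+1}\,|W_j|)$ for every $j$. Since $\sigma_{jj}\ge t^2\max(1,|W_j|)^2/L$, we get $\omega^0_{jj}=\bar\omega_{jj}/\sigma_{jj}\le1$.

\emph{The prior and the sample size.} We have $a_j\le t^{3M}\max(1,g_j)$, so $\ell\le\log(nLt^{6M}p^2)$. For large $C_1$, part 1 and \eqref{rate} give condition (ii) of Theorem \ref{t2} in the Gaussian case, and condition (i) otherwise. In particular $\ell\le\Gamma$, so $m\le34(h+1)^2$. Assumption \ref{a3} now follows from \eqref{sparse} and $n\ge C_1\Gamma$.

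\emph{The signal.} For $\{j,k\}\in G$,
\[
n(\omega^0_{jk})^2\max(\sigma_{jj},\sigma_{kk})=\frac{n\,\bar\omega_{jk}^2}{\min(\sigma_{jj},\sigma_{kk})}\ge\frac{n\beta^2}{Lt^{6M}}\ge64L\Gamma ,
\]
provided $C_1\ge64L^2t^{6M}$. This gives Assumption \ref{a4}.

The colors are independent of the data, so Theorem \ref{t2} applies. The total failure probability is at most $p^{-2}+6p^{-3}\le3p^{-2}$. \qed

\section*{Appendix D: Proofs of Corollary 1 and Proposition 1}
\setcounter{section}{4}\setcounter{equation}{0}

\subsection*{Proof of Corollary 1}

Part 1 is immediate. For part 2, the choices $K=\{j:\nu_j>h\}$ and $g_j=|W_j|\le\nu_j$ satisfy the hypotheses of Theorem \ref{t3}. We show that they can be computed on the event of Lemma \ref{conc} for the pilot sample. Following the idea of \cite{TR}, we recognize a hub by the failure of its sparse regression.

On this event the pilot variances are valid choices of $\hat\sigma_j$. The pilot correlation matrix satisfies $\|\hat R-R\|_{\max}\le\varepsilon:=C\sqrt{\log p/n}$. Put $B=(h+1)L$. Call $j$ \emph{regular} if some vector $v$ satisfies
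\[
\|v\|_0\le h+1,\qquad\|v\|_1\le B,\qquad\|\hat Rv-e_j\|_\infty\le B\varepsilon .
\]
If $\nu_j\le h$, then $\|\bar\Omega_j\|_1\le B$ by \eqref{sparse}, and $v=\bar\Omega_j$ shows that $j$ is regular.

Conversely, let $j$ be regular with vector $v$. Then $\|Rv-e_j\|_\infty\le2B\varepsilon$. For every $k$ with $\nu_k\le h$, and for large $C_1$,
\[
|v_k-\bar\omega_{kj}|=|\bar\Omega_k'(Rv-e_j)|\le2B^2\varepsilon<\beta .
\]
So the support of $v$ contains every neighbor of $j$ of degree at most $h$. It follows that $\nu_j\le2h+1$, and $v-\bar\Omega_j$ has at most $3h+3$ non-zero entries. By \eqref{sparse},
\[
\|v-\bar\Omega_j\|\le2LB\varepsilon\sqrt{3h+3}<\beta/2 .
\]
All non-zero entries of $\bar\Omega_j$ have absolute value at least $\beta$. Hence $\{k:|v_k|>\beta/2\}=N_j\cup\{j\}$, and in particular $\nu_j\le h$.

Thus $K$ is the set of vertices that are not regular. For $j\in K$, the number $|W_j|$ is found by counting the regular vertices whose neighborhood contains $j$. The total failure probability is at most $3p^{-2}+4p^{-3}\le5p^{-2}$. \qed

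\subsection*{Proof of Proposition 1}

We use Fano's inequality in the following form. Suppose $J$ distributions have distinct graphs, and each has Kullback--Leibler divergence at most $D$ from one common distribution. Then every estimator based on $n$ observations errs with probability at least $1-(nD+\log2)/\log J$ under one of them.

For part 1, take the $J=p-1$ Gaussian distributions with covariance matrices $I+\beta(e_1e_k'+e_ke_1')$, $k\ge2$. They lie in $\mathcal F(h,L,\beta)$. Their divergence from $N(0,I)$ is $-\frac12\log(1-\beta^2)\le\beta^2$.

For part 2, fix signs $s_1,\dots,s_N$ that sum to zero. Let $f_1,f_2,\epsilon_1,\dots,\epsilon_N$ be independent standard normal variables, and let $\eta$ be an independent random sign with mean $\mu\in[0,1/2]$. A \emph{block} consists of the variables $f_1$, $f_2$ and
\[
y_k=f_1+s_kf_2+\sqrt{2+s_k\eta}\;\epsilon_k,\qquad k=1,\dots,N .
\]
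Its precision matrix has the quadratic form
\[
f_1^2+f_2^2+\sum_k\frac{(y_k-f_1-s_kf_2)^2}{2+s_k\mu}.
\]
So each $y_k$ is adjacent to $f_1$ and $f_2$ only, with standardized entries of absolute value at least $1/2$. The standardized entry between $f_1$ and $f_2$ is $-N\mu/(4-\mu^2)$.

Take $J=\lfloor p/(N+2)\rfloor\ge\sqrt p/3$ independent blocks, and pad with independent standard normal variables. Set $\mu=5\beta$ in one block and $\mu=0$ in the others. The resulting $J$ graphs differ only in the position of the edge $\{f_1,f_2\}$. Its standardized entry has absolute value at least $5\beta N/4\ge\beta(N+1)$.

Given the random signs, the vector is centered Gaussian with covariance matrix at most $2\Sigma$. So Assumption \ref{a1} holds. Next, take a vector $a$ on one block with at most $m_0=34(h+1)^2$ non-zero entries. Then
\[
a'\Sigma a\ge\Big(a_{f_1}+\sum_ka_k\Big)^2+\Big(a_{f_2}+\sum_ks_ka_k\Big)^2+\sum_ka_k^2\ge\frac{\|a\|^2}{4m_0+2}.
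\]
All variances are at most $5$, and $L\ge20m_0+10$, so \eqref{sparse} holds. The $J$ distributions therefore lie in $\mathcal F(h,L,\beta)$.

By the data processing inequality, the divergence of each from the distribution with all $\mu=0$ is at most that of a single random sign. This is at most $\mu^2=25\beta^2$. Thus $nD\le(\log p)/8$, while $\log J\ge\frac12\log p-\log3$. Fano's inequality gives the claim for large $p$. \qed

\end{document}
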